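# The Exact One-Sided Chebychev Bound for Moving Averages at Confidence Levels of 95% and Above

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Let $\hat m_k(x)$ be the $k$-nearest neighbour estimate of a regression function on the line. The errors are independent with mean zero, and only the sum $V$ of their variances is known. For $\alpha\le0.05$ we prove that $\hat m_k(x)-k^{-1}\{V/|\log(1-\alpha)|\}^{1/2}$ is a level $1-\alpha$ lower confidence bound for $E\hat m_k(x)$, simultaneously in $x$ and $k$, for every sample size. No smaller constant works for all sample sizes, even for one fixed $k$ and identically distributed errors. For two-sided bands the best constant is $\alpha^{-1/2}\{1+O(\alpha)\}$ as $\alpha\to0$, but an example shows that $\alpha^{-1/2}$ itself is too small.

*Key words:* non-parametric regression, confidence bounds, moving sums, maximal inequalities, extremal distributions.

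## 1. Introduction

Let $x_1<\dots<x_n$ be fixed and let
$$Y_i=m(x_i)+\varepsilon_i,\qquad i=1,\dots,n,\tag{1.1}$$
where the $\varepsilon_i$ are independent with mean zero and finite variances $\sigma_i^2$. Write $V=\sum\sigma_i^2>0$, and let $\hat m_k(x)$ be the average of the $Y_i$ at the $k$ design points nearest to $x$. For $t>0$ put $v=V/t^2$. We ask how large the probability
$$P\Big[\sup_x k\{\hat m_k(x)-E\hat m_k(x)\}\ge t\Big]\tag{1.2}$$
and its two-sided counterpart can be.

Bjerve, Doksum & Yandell (1985) bounded these probabilities by essentially $8v$ and $16v$, and based finite sample confidence bounds on this. A classical martingale argument, recalled in lemma 1(a), gives $v$ and $2v$. For general martingales and windows of arbitrary length, neither of these can be improved. For the first see section 4. For the second, Brownian motion needs expected time $t^2/2$ to attain range $t$ (Imhof, 1985). Dubins, Gilat & Meilijson (2009) give the corresponding sharp bounds for expectations.

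For independent variables, the sharp inequalities of Kolmogorov and Marshall (1960) cover sums with a common starting point. Mikosch & Račkauskas (2010) obtained limit laws for maximal increments under regular variation. Samuels' (1966) problem on the exact tail of one sum of non-negative variables with given means was recently solved by Ling (2026); see also Fu et al. (2026) and Strack & Westermann (2026). These results do not determine the worst case in (1.2), where the sums overlap and the order of the errors matters.

We show that the least upper bound for (1.2), over all $n$, is $1-\exp(-v)$ whenever this number is at most $0.05$. The bound holds for all windows of all lengths at once, and it is already approached by windows of length one. At these levels, then, simultaneity over all moving sums costs nothing beyond simultaneity over the individual errors. In the two-sided problem, the worst case exceeds Chebychev's value $v$ by a term of exact order $v^2$ as $v\to0$.

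Two maximal inequalities are proved in section 2. Section 3 contains the one-sided bound, and section 4 gives examples showing that it cannot be improved. Two-sided bands are treated in section 5, and section 6 compares the constants.

## 2. Preliminaries

For a sequence $z=(z_1,\dots,z_n)$ let
$$M(z)=\max_{0\le i\le j\le n}(z_{i+1}+\dots+z_j),\qquad R(z)=\max\{M(z),M(-z)\},$$
empty sums being zero. The neighbourhoods used by $\hat m_k$ are exactly the sets $\{i+1,\dots,i+k\}$, $0\le i\le n-k$. Thus the supremum in (1.2) is at most $M(\varepsilon)$ for every $k$, and its two-sided version is at most $R(\varepsilon)$.

In this section $Z_1,\dots,Z_n$ are independent with means at most zero and variances $\tau_j$, and $\tau=\sum\tau_j$. Part (b) below uses the stopping argument of Hoffmann-Jørgensen (1974).

**Lemma 1**

*(a) For $a>0$, $P\{M(Z)\ge a\}\le\tau/a^2$.*

*(b) If $0<\beta<1$ and $Z_j\le\beta$ for all $j$, then $P\{M(Z)\ge1\}\le8\tau^2/(1-\beta^2)^2$.*

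*Proof.* Let $W_0=0$ and $W_j=(W_{j-1}+Z_j)^+$, so that $M(Z)=\max W_j$. Since $W_j\le|W_{j-1}+Z_j-EZ_j|$, the sequence $W_j^2-\sum_{l\le j}\tau_l$ is a supermartingale. Optional stopping gives (a).

For (b), let $N$ be the first $j$ with $W_j\ge(1-\beta)/2$. On $\{N\le n\}$ we have $W_N\le(1+\beta)/2$, so $W_N(1-W_N)\ge(1-\beta^2)/4$. If $M(Z)\ge1$, then $N\le n$ and $M(Z_{N+1},\dots,Z_n)\ge1-W_N$. With $\bar\tau_j=\sum_{l>j}\tau_l$, part (a) gives
$$P\{M(Z)\ge1\}\le E\{\bar\tau_N(1-W_N)^{-2};N\le n\}\le\frac{16}{(1-\beta^2)^2}E(\bar\tau_NW_N^2;N\le n).$$
As $\bar\tau_j$ is non-increasing, $\bar\tau_jW_j^2-\sum_{l\le j}\bar\tau_l\tau_l$ is a supermartingale. Hence the last expectation is at most $\sum\bar\tau_l\tau_l\le\tau^2/2$. ∎

The next lemma extends Marshall's inequality to take advantage of negative drift, in the spirit of Hájek & Rényi (1955) and Dubins & Savage (1965). For $u>0$ and $d\ge0$ define
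$$K(u,d)=\begin{cases}(u+d)^{-2},&d\le u,\\(4ud)^{-1},&d\ge u.\end{cases}$$
Then $K(u,d)\le u^{-2}$, and $K$ decreases in $u$. Differentiation shows that $u^2K(u,d)$ is concave in $u$. Along a line $u+d=\text{constant}$, $K$ is non-increasing in $u$, so
$$K(u+w,d)\le K(u,d+w),\qquad w\ge0.\tag{2.1}$$

**Lemma 2**

*Suppose that $EZ_j\le-w_j\le0$. Let $d_j=\sum_{l<j}w_l$ and $U=\max_{0\le j\le n}(Z_1+\dots+Z_j)$. For $u>0$,*
$$P(U<u)\ge\Big\{1+\sum_j\tau_jK(u,d_j)\Big\}^{-1}.$$

*Proof.* We use induction, the case $n=0$ being trivial. Put
$$D=(u-Z_1)^+,\qquad A(y)=\sum_{j\ge2}\tau_jK(y,d_j-w_1).$$
Then $\mu=ED\ge u+w_1$ and $ED^2\le\mu^2+\tau_1$. The function $y^2A(y)$, taken as zero at $y=0$, is concave on $[0,\infty)$. The induction hypothesis, the Cauchy–Schwarz inequality and Jensen's inequality give in turn
$$P(U<u)\ge E\Big\{\frac1{1+A(D)};D>0\Big\}\ge\frac{\mu^2}{ED^2+E\{D^2A(D)\}}\ge\frac1{1+\tau_1/\mu^2+A(\mu)}.$$
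Finally $\mu^{-2}\le K(u,0)$, and $A(\mu)\le A(u+w_1)\le\sum_{j\ge2}\tau_jK(u,d_j)$ by (2.1). ∎

We also use Harris' (1960) inequality: two events that are both decreasing in each of a set of independent real variables have non-negative correlation.

## 3. The exact one-sided confidence bound

**Theorem 1**

*In the model (1.1), if $v=V/t^2\le|\log0.95|$, then*
$$P\{M(\varepsilon)\ge t\}\le1-\exp(-v).\tag{3.1}$$
*Consequently, for $0<\alpha\le0.05$, with probability at least $1-\alpha$,*
$$E\hat m_k(x)>\hat m_k(x)-k^{-1}\{V/|\log(1-\alpha)|\}^{1/2}\quad\text{for all $x$ and $k$.}\tag{3.2}$$

Changing signs gives the upper confidence bound.

The difficulty is that an error somewhat below $t$ can be carried over the threshold by its neighbours on both sides. We shall show that the probability gained in this way never repays the variance that the neighbours use.

*Separating the large errors.* By scaling take $t=1$, so that $v<0.0513$. Call $\varepsilon_i$ large if it exceeds $1/2$. Let $p_i$ be the probability of this, and let $r_i=p_i/(1-p_i)$. Cantelli's inequality gives $p_i\le4v/(1+4v)<0.18$.

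Let $\xi_i$ and $Z_i$ have the conditional distributions of $\varepsilon_i$ given that it is large and not large, respectively, all these variables being independent. If $p_i=0$ take $\xi_i=1$. Put
$$\eta_i=\min(\xi_i,1),\qquad w_i=r_iE\eta_i^2,\qquad\tau_i=\operatorname{var}Z_i,$$
and let $w=\sum w_i$, $\tau=\sum\tau_i$ and $T=\sum w_i\tau_i$. Then
$$w_i\le r_i\le4w_i,\qquad\sum p_i\tau_i\le4T,\qquad EZ_i=-r_iE\xi_i\le-w_i.$$
Since $p_i+p_ir_i=r_i$,
$$\sigma_i^2-(1-p_i)\tau_i=p_iE\xi_i^2+p_ir_i(E\xi_i)^2\ge w_i-p_ir_i\operatorname{var}\eta_i.\tag{3.3}$$

We use (3.3) twice. First, $1/2\le\eta_i\le1$ gives $E\eta_i^2\le\frac32E\eta_i-\frac12\le\frac98(E\eta_i)^2$, that is, $\operatorname{var}\eta_i\le E\eta_i^2/9$. Hence $\sigma_i^2\ge0.98\{w_i+(1-p_i)\tau_i\}$. Summing, and using $0.0513/0.98<1/19$, we get
$$w\le1/19,\qquad\tau\le1/15,\qquad w+\tau\le1/19+4T.\tag{3.4}$$
Secondly, $\operatorname{var}\eta_i\le E(1-\eta_i)^2\le(1-E\eta_i^2)/2$, and
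$$r_i-\log(1+r_i)=\int_0^{r_i}\frac{s}{1+s}\,ds\ge p_ir_i/2.$$
Therefore
$$\log(1+r_i)\le\sigma_i^2-(1-p_i)\tau_i+r_i-w_i(1+p_i/2).\tag{3.5}$$

*The neighbours of a large error.* Let $U_i$ be the largest partial sum of $Z_{i-1},Z_{i-2},\dots,Z_1$ and $U_i'$ that of $Z_{i+1},\dots,Z_n$, the empty sums included. Put $s_i(a)=P(U_i+U_i'<a)$. Let $d_{ij}$ be the sum of the $w_l$ with $l$ strictly between $i$ and $j$. For $p_i>0$ define
$$g_{ij}=\max\{15,\ \tfrac34(d_{ij}+w_i/10)^{-1/2}\},\qquad G_i=\sum_{j\ne i}\tau_jg_{ij}.$$
Sums over $i$ involving these quantities are restricted to $p_i>0$.

**Lemma 3**

*If $p_i>0$ and $1/2\le\eta\le1$, then*
$$s_i(1-\eta)\ge1.1\{1-\eta^2(1+p_i/2+G_i)\}.\tag{3.6}$$
*Moreover,*
$$\sum w_iG_i\le15(w\tau-T)+5\tau/24.\tag{3.7}$$

*Proof.* Put $a=1-\eta$, $u=a/2$ and $y=1-\eta^2(1+p_i/2)$. We may assume $y>0$, and then $a>0$. Let $B=\sum_{j\ne i}\tau_jK(u,d_{ij})$. Apply lemma 2 to each of the independent events $U_i<u$ and $U_i'<u$, and then use the arithmetic–geometric mean inequality. For every $\varphi>0$ this gives
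$$s_i(a)\ge(1+B/2)^{-2}\ge3\varphi^2-2\varphi^3-\varphi^3B.\tag{3.8}$$
The last step replaces the convex function $z^{-2}$ by its tangent at $1/\varphi$.

(i) Suppose $a\le1/20$. Then $1.1y\le0.10725$, so there is a $\varphi\le0.21$ with $3\varphi^2-2\varphi^3=1.1y$. It satisfies $\varphi^2\le1.1y/2.58$. By (3.4), $p_i\ge w_i/(1+w_i)\ge0.95w_i$. Since $\eta^2\ge0.9025$,
$$y\le4u-\eta^2p_i/2\le4(u-\delta),\qquad\text{where }\delta=w_i/10.$$
For $u>\delta$ and $d\ge0$,
$$(u-\delta)^{3/2}K(u,d)\le(3^{3/2}/16)(d+\delta)^{-1/2}.$$
Indeed, for $u\ge d$ this follows by maximizing $z^{3/2}/(z+d+\delta)^2$ over $z>0$, and for $u\le d$ the left side increases with $u$. Thus
$$\varphi^3K(u,d_{ij})\le(4.4/2.58)^{3/2}(3^{3/2}/16)(d_{ij}+\delta)^{-1/2}\le0.73(d_{ij}+\delta)^{-1/2}\le1.1\eta^2g_{ij}.$$
Now (3.6) follows from (3.8).

For the remaining cases put $\tau'=\tau-\tau_i$. As $1.1G_i\ge16\tau'$, it is enough to prove
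$$s_i(a)\ge1.1(1-\eta^2)-16\eta^2\tau'.\tag{3.9}$$

(ii) Suppose $1/20\le a\le1/3$. Take $\varphi=\theta^{2/3}$, where $\theta=2a\eta\in[0.095,4/9]$. Since $B\le4\tau'/a^2$, we have $\varphi^3B\le16\eta^2\tau'$. After division by $a\eta$, the required inequality $3\varphi^2-2\varphi^3\ge1.1(1-\eta^2)$ becomes
$$6\theta^{1/3}-4\theta\ge1.1(1+1/\eta),\qquad\eta=\{1+(1-2\theta)^{1/2}\}/2.$$
The left side is concave in $\theta$ and the right side is convex, so only the end points need checking. There the left side exceeds $2.35$ and $2.79$, respectively, and the right side is at most $2.26$ and $2.75$.

(iii) Suppose $1/3\le a\le1/2$. Lemma 1(a), applied with $Z_i$ deleted, gives $s_i(a)\ge1-\tau'/a^2$. Also
$$a^{-2}-16\eta^2=\{(1-2a)/a\}^2(1+4a\eta)\le2.$$
Since $1-2\tau'\ge13/15>0.825\ge1.1(1-\eta^2)$, (3.9) holds. This proves (3.6).

For (3.7), fix $j$ and consider $i>j$. The numbers $d_{ij}+w_i/10$ are non-decreasing in $i$, so the indices with $g_{ij}>15$ come first. Let $\omega$ be the sum of their weights $w_i$. The Cauchy–Schwarz inequality gives
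$$(d+w_i)^{1/2}+d^{1/2}\le(10+10/9)^{1/2}\{(d+w_i)/10+9d/10\}^{1/2},$$
and hence
$$w_i(d+w_i/10)^{-1/2}\le\tfrac{10}3\{(d+w_i)^{1/2}-d^{1/2}\}.$$
With $d=d_{ij}$ these terms telescope, so
$$\sum_{i>j}w_i(g_{ij}-15)\le\tfrac52\omega^{1/2}-15\omega\le5/48.$$
The same holds for $i<j$. Thus $\sum_{i\ne j}w_ig_{ij}\le15(w-w_j)+5/24$. Multiply by $\tau_j$ and sum. ∎

*Proof of theorem 1.* No error is large with probability $\Pi=\prod(1+r_j)^{-1}$. With probability $r_i\Pi$, only $\varepsilon_i$ is large, and the errors are then distributed as $Z$ with $Z_i$ replaced by $\xi_i$. For that sequence, $M<1$ is implied by the two events $M(Z)<1$ and $U_i+U_i'<1-\eta_i$. Given $\xi_i$, both are decreasing in $Z$. Harris' inequality therefore gives
$$P\{M(\varepsilon)<1\}\ge\Pi\,P\{M(Z)<1\}\Big\{1+\sum r_iEs_i(1-\eta_i)\Big\}.\tag{3.10}$$

By lemma 1(b) and (3.4), $P\{M(Z)\ge1\}\le128\tau^2/9<0.064$. Hence
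$$-\log P\{M(Z)<1\}\le1.04\cdot128\tau^2/9\le15\tau^2.$$

Put $z=\sum\{r_i-w_i(1+p_i/2+G_i)\}$, so that $z\le3w\le3/19$. By (3.6), the last factor in (3.10) is at least $\max(1,1+1.1z)$. For $z\le3/19$ this is at least $\exp(z)$.

Take logarithms in (3.10) and use (3.5), (3.7) and (3.4), in that order:
$$\begin{aligned}-\log P\{M(\varepsilon)<1\}&\le v-\tau+4T+15\tau^2+\sum w_iG_i\\&\le v-\tau+15\tau(w+\tau)+5\tau/24-11T\\&\le v-\Big(1-\frac{15}{19}-\frac5{24}\Big)\tau-(11-60\tau)T.\end{aligned}$$
The first bracket equals $1/456$ and the second is at least $7$. The right side is therefore at most $v$, which proves (3.1). Taking $v=|\log(1-\alpha)|$ gives (3.2). ∎

## 4. Limits to further improvement

**Theorem 2**

*Fix $V$ and $t$, and let $k=k_n$ satisfy $k/n\to0$. There are identically distributed errors in (1.1), with a two-point distribution depending on $n$, for which the lower limit of (1.2) as $n\to\infty$ is at least $1-\exp(-v)$. Hence the constant $|\log(1-\alpha)|^{-1/2}$ in (3.2) cannot be reduced, even if only this $k$ is used.*

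*Proof.* Take $t=1$, $\sigma^2=v/n$ and $L=1+(k-1)\sigma^2$. Let each error have mean zero and take the values $L$ and $-\sigma^2/L$. Its variance is then $\sigma^2$. A window containing the value $L$ has sum at least $L-(k-1)\sigma^2/L\ge1$. So (1.2) is at least
$$1-\{1+v/(nL^2)\}^{-n},$$
which tends to $1-\exp(-v)$ because $L\to1$. ∎

Three further examples, all with $t=1$, concern the form of theorem 1.

*Independence cannot be replaced by the martingale property.* Take successive errors with conditional mean zero and values $1$ and $-s$, and set all errors after the first $1$ equal to zero. If $q$ is the probability that a $1$ occurs, the total variance is $(1+s)q$. Letting $s\to0$ with suitable $n$ shows that only the bound $v$ is available.

*Some restriction on $v$ is needed in (3.1).* For identically distributed normal errors, $M(\varepsilon)$ converges in law as $n\to\infty$ to $\sup_{s\le v}|B_s|$, where $B$ is Brownian motion. The classical series for this distribution gives
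$$P\Big(\sup_{s\le v}|B_s|<1\Big)\le(4/\pi)\exp(-\pi^2v/8).$$
This is less than $\exp(-v)$ when $v\ge1.04$. We have not determined the largest admissible $v$.

*Cantelli's bounds cannot simply be multiplied.* The stronger bound $1-\prod(1+\sigma_i^2)^{-1}$ fails for arbitrarily small $v$. Take three two-point errors with variances $s,\sigma^2,s$ and upper values $a,1-a,a$, where $a=s^{3/4}$. Each outer error takes its lower value with probability at most $s^{1/2}$. Therefore
$$P\{M(\varepsilon)\ge1\}\ge(1-s)\sigma^2/\{\sigma^2+(1-a)^2\}.$$
As $s\to0$ this exceeds $\sigma^2/(1+\sigma^2)$ by a term of order $s^{3/4}$, whereas the product bound allows only $O(s)$.

## 5. Two-sided bands

**Theorem 3**

*In the model (1.1), with $v=V/t^2$:*

*(a) $P\{R(\varepsilon)\ge t\}\le v\{1+(3v)^{1/2}\}$.*

*(b) $P\{R(\varepsilon)\ge t\}\le v+v^2/2+Cv^3$ for an absolute constant $C$.*

*(c) If $2\le k<n$ and $0<v\le2/3$, there are errors with total variance $V$ such that*
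$$P\Big\{\sup_xk|\hat m_k(x)-E\hat m_k(x)|\ge t\Big\}\ge v+v^2/16.$$

Consider, for $2\le k<n$, the smallest $c$ for which $\hat m_k(x)\pm cV^{1/2}/k$ always has level $1-\alpha$. The theorem shows that $c\alpha^{1/2}-1$ is positive and of exact order $\alpha$ as $\alpha\to0$, uniformly in $n$ and $k$. In the proofs we take $t=1$.

*Proof of (a).* Let $S_j$ be the partial sums of the errors, with $S_0=0$. Put
$$a_j=S_j-\min_{l\le j}S_l,\qquad b_j=\max_{l\le j}S_l-S_j,\qquad R_j=a_j+b_j.$$
Then $R_j$ is non-decreasing and $R_n=R(\varepsilon)$. Let $f(y)=(y^2+y^3)/2$, which is non-negative for $y\ge-1$. Define $F_j=f(a_j)+f(b_j)$ if $R_j<1$, and $F_j=1$ otherwise.

Suppose that $(a_{j-1},b_{j-1})=(a,b)$ with $a+b<1$. The function $Q(y)=f(a+y)+f(b-y)$ is a quadratic with leading coefficient $1+\frac32(a+b)$. If $b-1<\varepsilon_j<1-a$, then
$$F_j=f\{(a+\varepsilon_j)^+\}+f\{(b-\varepsilon_j)^+\}\le Q(\varepsilon_j).$$
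Otherwise $F_j=1\le Q(\varepsilon_j)$, because $Q$ is convex and $Q(b-1)=Q(1-a)\ge1$. It follows that
$$EF_j\le EF_{j-1}+\sigma_j^2(1+\tfrac32ER_{j-1}).$$
Dubins, Gilat & Meilijson (2009, corollary 1) show that the expected range of a martingale starting at zero is at most $3^{1/2}$ times the standard deviation of its last term. Hence
$$P(R_n\ge1)\le EF_n\le v+\tfrac32\int_0^v(3s)^{1/2}ds=v+3^{1/2}v^{3/2}.\qquad∎$$

*Proof of (b).* We may assume that $v$ is below a small absolute constant. All $O$-terms have absolute constants.

Now call $\varepsilon_i$ large if $|\varepsilon_i|>1/2$, and define $p_i,\xi_i,Z_i,\tau_i,\tau$ accordingly. Let
$$p_i^\pm=P(\pm\varepsilon_i>1/2),\qquad\rho^\pm=\sum p_i^\pm,\qquad\rho=\rho^++\rho^-,\qquad\mu_i=EZ_i=-p_iE\xi_i/(1-p_i).$$
Then $\rho$, $\tau$ and $\sum|\mu_i|$ are $O(v)$. Define
$$c_i=\sum_{j\ne i}(\mu_j\operatorname{sgn}\xi_i)^+,\qquad h_i=1-c_i-|\xi_i|,\qquad a_i=h_i^+\le1/2,$$
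$$z=\sum p_iE(2a_i-a_i^2),\qquad z'=\sum p_iEh_i^-,\qquad\Delta=\sum p_iE|h_i|.$$
We have $\Delta=O(v)$, $z\le2\Delta$ and $\Delta\le z+z'$. Now
$$\sigma_i^2=p_iE\xi_i^2+(1-p_i)(\mu_i^2+\tau_i),\qquad\xi_i^2\ge(1-h_i)^2-2c_i-2c_i|h_i|.$$
Summing gives
$$v\ge\rho-z+2z'-2\sum p_iEc_i+\sum\mu_i^2+\tau-O(v\Delta+v\tau+v^3).\tag{5.1}$$

Lemma 1(b), applied to $\pm(Z_j-\mu_j)/(1-\sum|\mu_l|)$ with $\beta=2/3$, gives $P\{R(Z)\ge1\}=O(\tau^2)$.

Suppose that only $\varepsilon_i$ is large, and say $\xi_i>0$; the other sign is symmetric. On $\{R(Z)<1\}$, we can have $R(\varepsilon)\ge1$ only if a window containing $i$ has sum at least $1$. Condition on $\xi_i$ and write $a=a_i$. If $a>0$, there is no such window when all partial sums of the $Z_j-\mu_j$, counted outwards from $i$ on each side, are below $a/2$. By lemma 2 with zero drift, this has probability at least
$$(1+2\tau/a^2)^{-2}\ge\tfrac54(2a-a^2)-O(\tau^{2/3}).$$
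To check this inequality, note that if $a^2\ge64\tau$ the left side is at least $15/16$. Otherwise it is at least $a^4/(66\tau)^2$, and $\sup_{a>0}\{5a/2-a^4/(66\tau)^2\}=O(\tau^{2/3})$. For $a=0$ the right side is trivially a lower bound.

The probability of at least one large error is $\rho-\rho^2/2+\sum p_i^2/2+O(v^3)$. The probability that only $\varepsilon_i$ is large is $p_i\{1-O(v)\}$. Writing $\gamma=v^3+v\Delta+v\tau^{2/3}$, we obtain
$$P\{R(\varepsilon)\ge1\}\le\rho-\rho^2/2+\sum p_i^2/2-\tfrac54z+O(\gamma).$$
Subtracting (5.1) gives
$$P\{R(\varepsilon)\ge1\}-v\le J-\Delta/4-\tau+O(\gamma),\tag{5.2}$$
where $J=2\sum p_iEc_i-\sum\mu_i^2+\sum p_i^2/2-\rho^2/2$.

Since $|\xi_i-\operatorname{sgn}\xi_i|\le|h_i|+c_i$, we have $\sum|\mu_i-(p_i^--p_i^+)|=O(\Delta+v^2)$. Thus $c_i\le\rho^\mp-p_i^\mp+O(\Delta+v^2)$ when $\pm\xi_i>0$, and
$$\begin{aligned}J&\le4\rho^+\rho^--4\sum p_i^+p_i^--\sum(p_i^+-p_i^-)^2+\sum p_i^2/2-\rho^2/2+O(\gamma)\\&\le\rho^2/2+O(\gamma).\end{aligned}$$
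By (5.1), $\rho\le v+O(\Delta+v^2)$, so $J\le v^2/2+O(\gamma)$. In (5.2) the term $O(v\Delta)$ is absorbed by $-\Delta/4$, and $O(v\tau^{2/3})-\tau\le O(v^3)$. ∎

*Proof of (c).* Let $0<q\le1/2$, $\kappa=q(1-q)$ and $\lambda=1-\kappa$. Let $\varepsilon_1$ and $\varepsilon_{k+1}$ take the values $\lambda q$ and $-\lambda(1-q)$ with probabilities $1-q$ and $q$. Let $\varepsilon_2$ have mean zero and take the values $A$ and $-B$, where $A=1-\lambda q$ and $B=1-\lambda(1-q)$. All other errors are zero. Then $A+B=1+\kappa$, and
$$v=AB+2\lambda^2\kappa=\kappa+3\kappa(1-\kappa)^2\le4\kappa.$$
As $q$ varies, $v$ takes every value in $(0,43/64]$.

One of the first two windows has sum $\pm1$ as soon as $\varepsilon_1$ or $\varepsilon_{k+1}$ has the sign of $\varepsilon_2$. This has probability
$$1-\frac{Bq^2+A(1-q)^2}{1+\kappa}=\frac{4\kappa-\kappa^2}{1+\kappa}=v+\frac{\kappa^2+3\kappa^3(1-\kappa)}{1+\kappa}\ge v+\kappa^2\ge v+\frac{v^2}{16}.\qquad∎$$

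## 6. An illustration

Table 1 lists the constant $c$ for bounds at distance $cV^{1/2}/k$ from the estimate. The entries for Bjerve, Doksum & Yandell are their finite sample constants for equal variances, in the limit $k/n\to0$.

Table 1. *Values of $c$, to two decimals*

| | $\alpha=0.05$ | $\alpha=0.01$ |
|---|---|---|
| **One-sided** | | |
| Bjerve, Doksum & Yandell | 12.65 | 28.28 |
| Martingale bound $v$ | 4.47 | 10.00 |
| Best possible (theorems 1 and 2) | 4.42 | 9.97 |
| **Two-sided** | | |
| Bjerve, Doksum & Yandell | 17.89 | 40.00 |
| Martingale bound $2v$ | 6.32 | 14.14 |
| Sufficient (theorem 3(a)) | 5.17 | 10.77 |
| Necessary (theorem 3(c)) | 4.48 | 10.00 |

In the one-sided problem the gain over the martingale bound is small, and theorem 2 shows that there is no more to be had. In the two-sided problem independence reduces the width by a factor tending to $2^{1/2}$ as $\alpha\to0$.

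These are worst-case statements about $E\hat m_k$, and they require $V$ or an upper bound for it. Bounds for $m$ itself follow on adding a bound for the bias, as in section 7 of Bjerve, Doksum & Yandell (1985).
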